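# Which Frequencies do Zero-Padded CNNs Keep? An Isoperimetric Law for the Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** With cyclic boundaries and no pooling, a deep ReLU CNN pays a squared norm of $k$ per layer to carry $k$ dimensions, whichever frequencies it uses (Wen & Jacot, 2024). We show that zero padding raises this price and selects the frequencies, and we determine both effects. On $n\times n$ images, with full-size filters and any number of channels, the optimal cost per layer of a linear map of rank $k\le n^2/2$ is
$$k+(\kappa+o(1))\min\{\sqrt k,\,n/2\}\log k,\qquad \kappa=0.1585\ldots,$$
as $k\to\infty$, uniformly in $n$. For one-dimensional signals it is $k+(\kappa+o(1))\log k$. The extra term measures the perimeter of the set of kept frequencies. As a result, almost every layer of a near-optimal network keeps a single band: an interval for signals, and for images a square that turns into a strip at $k=n^2/4$. The main tool is a sharp lower bound of Landau–Widom type for block Toeplitz matrices, which holds uniformly over measurable symbols.

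## 1. Introduction

Much of the theory of convolutional neural networks (CNNs) treats an image as a torus. The Fourier transform then diagonalizes every layer, and the bias induced by weight decay can be studied one frequency at a time. This is the setting of the standard results on linear CNNs (Gunasekar et al., 2018; Jagadeesan et al., 2022).

For nonlinear networks, large depth makes the bias tractable. Jacot (2023a,b) showed that the cost per layer of a fully connected ReLU network behaves like a rank. Wen & Jacot (2024) carried this theory over to CNNs with cyclic boundaries. In their model without pooling, a convolution of rank $k$ costs exactly $k$ per layer, and all frequencies have the same price. A preference for low frequencies enters only through pooling.

In practice, images are usually padded with zeros. Wen and Jacot list the cyclic boundary among their limitations and suggest that, outside their setting, another kind of sparsity may appear. Zero padding is known to reveal absolute position (Kayhan & van Gemert, 2020) and to strengthen low frequencies in random feature maps (Tang et al., 2023). On the other hand, it does not change the limiting singular value distribution of a fixed filter (Yi, 2020). To our knowledge, its effect on the large-depth cost and on the optimal weights has not been determined.

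### 1.1 Boundary Effects in the Bottleneck

We replace the cyclic boundary by zero padding in the pooling-free model of Wen and Jacot.

- We express the cost per layer of a rank-$k$ function as the value $\rho(k)$ of an extremal problem for a single layer.
- We prove that $\rho(k)>k$ unless $k$ is a multiple of the number of pixels. The cyclic upper bound therefore fails by an amount linear in the depth.
- We find $\rho(k)-k$ asymptotically, with the sharp constant.
- We show that near-optimal layers keep one contiguous band, whatever frequencies the target contains. At small rank this band is a translate of the one preserved by down-sampling.

The closest analytic results describe the eigenvalues of truncated convolutions with discontinuous symbols (Slepian, 1978; Landau & Widom, 1980; Sobolev, 2013), including matrix-valued symbols (Bollmann & Müller, 2023). They concern a prescribed symbol with a regular jump set. Here the symbol and its number of channels are chosen by the optimizer and may vary arbitrarily with $n$. Theorem 3.3 shows that the Landau–Widom constant remains a lower bound in this generality.

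## 2. Preliminaries

### 2.1 Zero-Padded Convolution in Matrix Form

Let $D\in\{1,2\}$, $\Lambda=\{0,\dots,n-1\}^D$, $N=n^D$ and $\mathbb T=\mathbb R/\mathbb Z$. A *symbol* is a bounded measurable matrix-valued function $\phi(\xi)=\sum_d\phi_de^{2\pi i d\cdot\xi}$ on $\mathbb T^D$. We write
$$\|\phi\|^2=\int\|\phi(\xi)\|_F^2\,d\xi=\sum_d\|\phi_d\|_F^2 .$$
Let $\mathcal C(\phi)$ be the convolution operator on $\mathbb Z^D$ with blocks $\phi_{x-y}$, and let $T(\phi)$ be its submatrix with $x,y\in\Lambda$.

A *filter* $w$ is a family of real $c'\times c$ matrices $w_d$ with $|d|_\infty<n$, so it can connect any two pixels. Its symbol is denoted $\hat w$. Zero-padded convolution with $w$ is the matrix $W=T(\hat w)$.

We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, extended by zeros. The product $|A|_k=s_1(A)\cdots s_k(A)$ is the operator norm of $\wedge^kA$, so it is submultiplicative. The letter $C$ denotes absolute constants, with any dependence shown by a subscript.

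### 2.2 Network Parameterization

A network of depth $L$ computes
$$\alpha_0(x)=x,\qquad \alpha_\ell(x)=\sigma\big(W_\ell\alpha_{\ell-1}(x)+\mathbf 1b_\ell^T\big),\qquad W_\ell=T(\hat w_\ell).$$
Here $\sigma$ is the ReLU, omitted in the last layer, and there is one bias per channel. The numbers of channels are arbitrary.

An input is *regular* if the set of positive pre-activations is constant near it. Regular inputs are dense. At such an input the Jacobian is the product of the $W_\ell$ interleaved with diagonal $0/1$ matrices, so
$$|Jf_\theta(x)|_k\le\prod_{\ell=1}^L|W_\ell|_k. \tag{1}$$

### 2.3 Representation Cost

We use ordinary weight decay, multiplied by $N$:
$$\|\theta\|^2=N\sum_\ell\big(\|\hat w_\ell\|^2+\|b_\ell\|^2\big).$$
For a cyclic convolution, $N\|\hat w\|^2$ is the matrix norm $\|W\|_F^2$ used by Wen and Jacot. The weight given to the biases plays no role below.

For a compact domain $\Omega$ with non-empty interior, let $R(f;\Omega,L)$ be the infimum of $\|\theta\|^2$ over depth-$L$ networks equal to $f$ on $\Omega$. Put $R^{(0)}=\lim_{L\to\infty}R/L$ when the limit exists.

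**Remark 2.1.** With zero padding, the filter norm and the matrix norm are not proportional. The coefficient $w_d$ occurs only $\prod_a(n-|d_a|)$ times in $W$. Weight decay acts on the filter, and the part of the penalty that is lost to the boundary is
$$B(\phi):=N\|\phi\|^2-\|T(\phi)\|_F^2=\sum_d\mu(d)\|\phi_d\|_F^2,\qquad \mu(d)=N-\prod_a(n-|d_a|)_+ .$$

## 3. Large Depth Representation Cost

### 3.1 The Cost of Carrying $k$ Dimensions

Let $f$ be continuous and piecewise linear, with finitely many pieces. We use two ranks from Jacot (2023a). The *Jacobian rank* $\mathrm{Rank}_J$ is the largest rank of $f$ on an open subset of $\Omega$ where it is affine. The *bottleneck rank* $\mathrm{Rank}_{BN}$ is the least inner dimension of a piecewise linear factorization $f=f_2\circ f_1$ on $\Omega$. Define
$$\rho(k)=\inf\big\{N\|\hat w\|^2:\ |T(\hat w)|_k=1\big\},$$
where $w$ ranges over filters with any numbers of channels.

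**Theorem 3.1.** *If $\mathrm{Rank}_J(f)\ge1$, then*
$$\rho(\mathrm{Rank}_J f)\le\liminf_{L\to\infty}\frac{R(f;\Omega,L)}L\le\limsup_{L\to\infty}\frac{R(f;\Omega,L)}L\le\rho(\mathrm{Rank}_{BN}f).$$

In particular $R^{(0)}(f;\Omega)=\rho(k)$ for every linear map of rank $k$. The same holds for its compositions with piecewise linear homeomorphisms of the input and output spaces.

The proof, in Appendix A, adapts Jacot's argument. The new difficulty is that a cheap Toeplitz layer has unequal singular values. We let the $k$ coordinates take turns in the $k$ singular directions, so that only the product of the singular values matters.

### 3.2 The Boundary Correction

Let $\bar k=\mathrm{dist}(k,N\mathbb Z)$ and $v=\bar k/N\le\frac12$. For $k\le N/2$ we simply have $\bar k=k$. When $\bar k\ge1$, put
$$S=\begin{cases}\log\bar k,&D=1,\\ \min\{\sqrt{\bar k},\,n/2\}\log\bar k,&D=2.\end{cases}$$
Define
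$$V(t)=t^2-(1+2\log t)_+,\qquad \mathcal I(U)=\int_0^1\frac{U(t)}{t(1-t)}dt,\qquad \beta=\mathcal I(V).$$
Splitting the integral at $t=e^{-1/2}$ gives
$$\kappa:=\frac{1+\beta}{\pi^2}=\frac1{\pi^2}\Big(\int_0^{1/2}\frac{2u\,du}{1-e^{-u}}-\log(1-e^{-1/2})-\frac12\Big)=0.1585\ldots$$
We will need $\beta<1$, which follows from $u/(1-e^{-u})\le1+u$. Numerically, $\beta\approx0.565$.

**Theorem 3.2.**

1. *For all $k\ge1$ we have $\rho(k)\ge k$, with equality if and only if $N$ divides $k$.*
2. *As $\bar k\to\infty$, uniformly in $n$ and $k$,*
$$\rho(k)=k+(\kappa+o(1))\,S .$$

The correction has two sources. An amount $S/\pi^2$ is lost to the boundary as in Remark 2.1. A further $\beta S/\pi^2$ is paid because truncation creates singular values strictly between $0$ and $1$. The next theorem shows that no choice of filter, and no mixing of channels, avoids either loss.

For a positive semidefinite symbol $\phi$, let $P(\xi)$ be the spectral projection of $\phi(\xi)$ onto $(\frac12,\infty)$. Put
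$$r=\operatorname{rank}P,\qquad E_j=\{\xi:r(\xi)\ge j\},\qquad \mathcal F(\phi)=B(\phi)+\operatorname{tr}V(T(\phi)).$$
Thus $E_j$ is the set of frequencies kept at least $j$ times. We measure its boundary with the energy $\mathcal E_\tau=\sum_{a=1}^D\mathcal E_{\tau,a}$, where
$$\mathcal E_{\tau,a}(\phi)=n^{D-1}\sum_d\frac{1-e^{-\tau|d_a|}}\tau\|\phi_d\|_F^2=\frac{n^{D-1}}{2\tau}\int_{\mathbb T}K_\tau(h)\,\|\phi(\cdot+he_a)-\phi\|^2dh$$
and $K_\tau(h)=\sum_me^{-\tau|m|}e^{2\pi imh}$ is the Poisson kernel. For a set we write $\mathcal E_\tau(E)=\mathcal E_\tau(1_E)$. The energy is non-increasing in $\tau$.

**Theorem 3.3.** *Let $U:[0,\infty)\to[0,\infty)$ be continuous with $\mathcal I(U)<\infty$, and let $\epsilon>0$. There is $M_*$ such that, for $M_*\le M\le n$ and $\tau=M/n$, every positive semidefinite symbol of any size satisfies*

1. $B(\phi)\ge\sum_j\mathcal E_\tau(E_j)-\epsilon\mathcal F(\phi)$,
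2. $\operatorname{tr}U(T(\phi))\ge\mathcal I(U)\max_j\mathcal E_\tau(E_j)-\epsilon\mathcal F(\phi)$.

The proof is in Appendix C. At the relevant scales, $\mathcal E_\tau(E)$ is a logarithm times the $\ell_1$ perimeter of $E$. Theorem 3.2 thereby reduces to an isoperimetric problem on the frequency torus (Appendices D and E).

## 4. Band Structure in the Weights

The isoperimetric problem also identifies the optimal layers.

**Definition 4.1.** A *band* is a set $\Gamma\subset\mathbb T^D$ of measure $v$, centered at a point of $\{0,\frac12\}^D$, of the following shape. For $D=1$ it is an arc. For $D=2$ it is an axis-parallel square, or a strip (the product of an arc and $\mathbb T$, in either order).

A filter is *$\epsilon$-close to $\Gamma$* if
$$\int\sum_j\Big(s_j(\hat w(\xi))-\mathbb 1[j\le r_*(\xi)]\Big)^2d\xi\le\epsilon v$$
for a function $r_*=q\pm1_\Gamma$ with $q\in\mathbb Z$ and $N\int r_*=k$.

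For $k<N/2$ we have $r_*=1_\Gamma$. The filter then passes one channel direction with unit gain at each frequency of $\Gamma$, and almost nothing else. For larger $k$, whole channels are filled and a single band is added or removed.

**Theorem 4.2.** *For every $\epsilon>0$ there are $\delta>0$ and $k_0$ such that the following holds whenever $\bar k\ge k_0$. Suppose that a depth-$L$ network has a regular input $x$ with*
$$\|\theta\|^2\le L\big(\rho(k)+\delta S\big)+2\log|Jf_\theta(x)|_k .$$
*Then at least $(1-\epsilon)L$ of its filters are $\epsilon$-close to a band, which may depend on the layer. For $D=2$, these bands can be taken to be squares if $v\le\frac14-\epsilon$ and strips if $v\ge\frac14+\epsilon$.*

Suppose that both ranks of $f$ equal $k$. By Theorem 3.1, for large $L$ the hypothesis holds for every network that represents $f$ with squared norm within $\delta SL/2$ of the optimum.

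For example, let $f$ be the projection onto $k$ scattered discrete Fourier modes. With cyclic boundaries, keeping exactly those modes attains the optimal cost per layer. With zero padding, every near-optimal deep network has to repack them into one band.

## 5. Relation to Down-Sampling

Wen and Jacot motivate down-sampling by the low-frequency bias of pooling. Zero padding gives a second motivation, which also accounts for the shape of the retained set.

Let $s\ge3$ divide $n$, let $k=(n/s)^D$ be large, and take $\epsilon<\frac18$. The bands of Theorem 4.2 are then translates of the Nyquist cell $[-\frac1{2s},\frac1{2s}]^D$. Each layer that is $\epsilon$-close to such a band satisfies
$$\|W_\ell-T(\hat w_\ell1_\Gamma)\|_F^2\le N\int_{\Gamma^c}\|\hat w_\ell\|_F^2\le\epsilon k,$$
which is small compared with the cost per layer of about $k$.

The translates of $\Gamma$ by $s^{-1}\mathbb Z^D$ tile the torus. By the sampling theorem, the output of $\mathcal C(\hat w_\ell1_\Gamma)$ is therefore determined by its values on $s\mathbb Z^D$. Up to the error above, these layers can be sampled with stride $s$ without aliasing.

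## 6. Limitations and Discussion

The lower bounds apply to filters of any size, but our matching construction uses full-size filters. We do not treat pooling, which would add a bulk term competing with the perimeter. When the two ranks of $f$ differ, Theorem 3.1 gives only bounds.

The center of the band is not determined at order $L$. Replacing $w_d$ by $(-1)^{d_a}w_d$ preserves both the norm and the singular values of $W$. The low-pass band is therefore exactly tied with its modulations to the Nyquist frequency.

We give no rate for the $o(1)$ in Theorem 3.2. Our results concern the weights of small-norm networks, and we make no claim about activations or training dynamics.

## 7. Conclusion

Without pooling, the equality between cost per layer and rank depends on the cyclic boundary. Under zero padding, each layer pays for the volume of the frequencies it keeps and also for their perimeter. The perimeter term has an explicit sharp constant, and it forces the bottleneck onto a single interval, square or strip.

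## Appendix A. Upper and Lower Bounds for Deep Networks

We prove Theorem 3.1.

**Lower bound.** Suppose that $f$ has constant Jacobian $A$ of rank $k$ on an open subset of $\Omega$. Any network representing $f$ has a regular input in that set. By homogeneity, $N\|\hat w_\ell\|^2\ge\rho(k)|W_\ell|_k^{2/k}$. The AM–GM inequality and (1) give
$$\|\theta\|^2\ge L\,\rho(k)\,|A|_k^{2/(kL)},$$
and the last factor tends to $1$.

**Upper bound.** Let $o=(0,\dots,0)$ and $o'=(n-1,\dots,n-1)$. We use four kinds of filters.

- *Read.* The value $(Wy)_o=\sum_xw_{-x}y_x$ can be any linear function of $y$.
- *Move.* The filter whose only coefficient is $w_{o'}=I$ copies $y_o$ to $o'$ and outputs zero elsewhere.
- *Write.* If $y$ is supported at $o'$, then $(Wy)_x=w_{x-o'}y_{o'}$, so $Wy$ can be any linear function of $y_{o'}$.
- *Pointwise.* Filters supported at $d=0$ run a fully connected network at $o$.

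In each case $\|\hat w\|$ can be taken equal to the Frobenius norm of the linear map in question.

Let $f=f_2\circ f_1$ have inner dimension $k$. After a translation and rescaling, $f_1(\Omega)\subset[0,1]^k$. Every continuous piecewise linear map with finitely many pieces is a finite fully connected ReLU network (Arora et al., 2018). So for any $\eta>0$, a read layer followed by pointwise layers places $\eta f_1(x)$ at $o$. Starting from this value, pointwise layers compute $\sigma(\pm f(x))$, and a move and a write output $f(x)$. It remains to preserve the value at $o$ cheaply between these two parts.

Fix a filter $w$ with $|W|_k=1$. Let $s_1,\dots,s_k$ be the top singular values of $W$, and let $Y$ have the corresponding right singular vectors as columns. Note that $W^T$ is the convolution with filter $(w_{-d}^T)$, which has the same norm. Let $\Pi$ be a cyclic permutation of $k$ coordinates.

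A *phase* consists of a move, a write by $Y$, then $m$ repetitions of the pair $W,W^T$, and a read by $\Pi Y^T$. Without ReLUs and biases, it acts on the value at $o$ by
$$y\mapsto\Pi\operatorname{diag}(s_i^{2m})\,y .$$
On any bounded subset of $\mathbb R_+^k$, the same map can be realized with ReLUs. Give the move layer no bias, and give the next $2m+1$ layers biases large enough to make all pre-activations non-negative. These biases add a vector independent of $y$, which the bias of the read layer cancels at $o$. The result is non-negative, so the last ReLU preserves it.

Since $\prod_is_i=1$, a block of $k$ phases computes the identity on $[0,1]^k$. Multiplying all its biases by $\eta$ gives the identity on $[0,\eta]^k$. For small $\eta$ these biases cost at most $1$ in total. The block then has depth $k(2m+3)$ and cost at most $k(2mN\|\hat w\|^2+3Nk)+1$.

Repeat the block, and reach the exact depth $L$ with a bounded number of pointwise identity layers. This gives
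$$\limsup_{L\to\infty}\frac RL\le N\|\hat w\|^2+\frac{3Nk+1}{2m}.$$
Let $m\to\infty$ and optimize over $w$. ∎

## Appendix B. Rounding a Filter to a Projection

For any symbol define
$$\mathcal F_k(\phi)=N\|\phi\|^2-k-2\log|T(\phi)|_k .$$
Optimizing over the multiples of a filter shows that
$$\mathcal F_k^*:=\inf_w\mathcal F_k(\hat w)=k\log\frac{\rho(k)}k. \tag{2}$$
Suppose $\phi\succeq0$ and $\mathcal F_k(\phi)<\infty$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T(\phi)$. Then
$$\mathcal F_k(\phi)=B(\phi)+\sum_{i\le k}(\lambda_i^2-1-2\log\lambda_i)+\sum_{i>k}\lambda_i^2\ \ge\ \mathcal F(\phi), \tag{3}$$
with equality if $\lambda_k=e^{-1/2}$. We have $t^2-1-2\log t\ge(t-1)^2$, and hence $V(t)\ge\operatorname{dist}(t,\{0,1\})^2$.

**Lemma B.1.** *For every filter $w$ there is a symbol $\phi\succeq0$ with $\mathcal F_k(\phi)\le\mathcal F_k(\hat w)$ whose non-zero singular values agree with those of $\hat w$ at each frequency.*

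*Proof.* Let $\phi_1=(\hat w\hat w^*)^{1/2}$ and $\phi_2=(\hat w^*\hat w)^{1/2}$. The polar decomposition gives $\hat w=\phi_1^{1/2}O\phi_2^{1/2}$ with $O(\xi)$ a measurable contraction. Let $Y_i$ be the restriction of $\mathcal C(\phi_i^{1/2})$ to inputs supported in $\Lambda$. Then $T(\hat w)=Y_1^*\mathcal C(O)Y_2$ and $Y_i^*Y_i=T(\phi_i)$. Hence
$$|T(\hat w)|_k^2\le|T(\phi_1)|_k\,|T(\phi_2)|_k .$$
Both $\phi_i$ have the same norm as $\hat w$, so one of them works. ∎

**Lemma B.2.** *For $\phi\succeq0$:*

- (a) $N\|\phi-P\|^2+B(P)\le C\mathcal F(\phi)$;
- (b) $|N\int r-k|\le C\mathcal F_k(\phi)$;
- (c) $\sum_j\mathcal E_\tau(E_j)\le\mathcal E_\tau(P)\le C\mathcal F(\phi)$ *for* $\tau\ge1/n$.

*Proof.* We use a convexity argument of Laptev & Safarov (1996). For convex $G$, Jensen's inequality on an eigenbasis of $T(\phi)$ gives
$$\operatorname{tr}G(T(\phi))\le\operatorname{tr}T(G(\phi))=N\int\operatorname{tr}G(\phi).$$
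For $G(t)=t^2$ the gap is exactly $B(\phi)$. For a smooth $G$ with bounded second derivative, apply this to $\frac12\|G''\|_\infty t^2\pm G$ to get
$$\Big|\operatorname{tr}G(T(\phi))-N\int\operatorname{tr}G(\phi)\Big|\le\tfrac12\|G''\|_\infty B(\phi). \tag{4}$$

(a) Take $G(t)=t^2(1-t)^2/(1+t^2)$, which is comparable to $\operatorname{dist}(t,\{0,1\})^2$ on $[0,\infty)$. Then (4) bounds $N\|\phi-P\|^2$. Since $\mu\le N$, we also have $B(P)\le2B(\phi)+2N\|\phi-P\|^2$.

(b) Let $G$ increase smoothly from $0$ on $[0,\frac14]$ to $1$ on $[\frac34,\infty)$. Then $|G(t)-i|\le16(t-i)^2$ for $i\in\{0,1\}$. By (3), $|\operatorname{tr}G(T(\phi))-k|\le16\mathcal F_k(\phi)$. Also $|\int\operatorname{tr}G(\phi)-\int r|\le16\|\phi-P\|^2$. Now use (4) and (a).

(c) Two orthogonal projections satisfy $\|P-P'\|_F^2\ge|\operatorname{rank}P-\operatorname{rank}P'|$. Therefore
$$\|P(\xi)-P(\xi')\|_F^2\ge\sum_j|1_{E_j}(\xi)-1_{E_j}(\xi')|, \tag{5}$$
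which gives the first inequality. The second follows from (a) and $\mu(d)\ge n^{D-1}\min\{|d_a|,n\}$. ∎

## Appendix C. A Uniform Landau–Widom Lower Bound

We use two facts. The first is the matrix spectral factorization theorem (Wiener & Masani, 1957; Helson & Lowdenslager, 1958). If a measurable Hermitian function $\Phi$ on the circle satisfies $aI\preceq\Phi\preceq bI$ with $a>0$, then $\Phi=g^*g$ almost everywhere, where $g$ and $g^{-1}$ are bounded and analytic in the disc.

The second is that, for a Hermitian matrix $T$, a bounded self-adjoint operator $H$, and $\psi$ Lipschitz on an interval containing both spectra,
$$\|\psi(T)X-X\psi(H)\|_F\le\operatorname{Lip}(\psi)\,\|TX-XH\|_F. \tag{6}$$
Indeed, $\|(\psi(\lambda)-\psi(H))X^*y\|\le\operatorname{Lip}(\psi)\|(\lambda-H)X^*y\|$ for each eigenpair $(\lambda,y)$ of $T$. Square and sum over an orthonormal eigenbasis.

### C.1 The half-line

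In this subsection $D=1$. Testing a Toeplitz resolvent on reproducing kernels goes back to Rosenblum (1965), for scalar symbols. For matrix symbols only the determinant of the result is explicit, and we show that this is enough.

**Lemma C.1.** *Let $\psi\in C_c^\infty(0,1)$ be real, $\epsilon>0$, $0<\tau\le1$ and $m\in\mathbb N$. Let $P$ be a measurable projection-valued symbol with rank function $r$, and let $H$ be the compression of $\mathcal C(P)$ to $\{x\ge0\}$. Then, for every set $E=\{r\ge j\}$,*
$$\sum_{x=0}^{m-1}e^{-2\tau x}\operatorname{tr}\big(\psi(H)^2\big)_{xx}\ge\tfrac12\mathcal I(\psi^2)\mathcal E_\tau(E)-(4\epsilon+C_\psi e^{-\tau m})\mathcal E_\tau(P)-C_{\psi,\epsilon}\big(\mathcal E_\tau(P)-\mathcal E_{2\tau}(P)\big).$$

*Proof.* **Step 1: a determinant identity.** Identify sequences on $\{x\ge0\}$ with the Hardy space of the disc. Fix $\xi$, put $z=e^{-\tau+2\pi i\xi}$, and define the isometry
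$$Zy=\sqrt{1-|z|^2}\,(\bar z^xy)_{x\ge0},\qquad y\in\mathbb C^c .$$
Its adjoint is evaluation at $z$, multiplied by $\sqrt{1-|z|^2}$. Put
$$Q=P(\xi),\qquad A_i=Z^*H^iZ,\qquad A=A_1=(K_\tau*P)(\xi),\qquad\Delta=(K_\tau*r)(\xi)-r(\xi).$$

For $0<u<1$, factor $I-uP=g^*g$. If $G$ denotes multiplication by $g$ on the Hardy space, then $I-uH=G^*G$ and $Z^*G^{-1}=g(z)^{-1}Z^*$. Thus
$$Z^*(I-uH)^{-1}Z=g(z)^{-1}\big(g(z)^{-1}\big)^*.$$
The function $\log|\det g|^2$ is bounded and harmonic, with boundary values $r\log(1-u)$. Its value at $z$ is therefore $(K_\tau*r)(\xi)\log(1-u)$. It follows that
$$X(u):=(I-uQ)\,Z^*(I-uH)^{-1}Z-I=(I-uQ)\sum_{i\ge1}u^i(A_i-Q)$$
satisfies
$$\det(I+X(u))=(1-u)^{-\Delta}. \tag{7}$$

**Step 2: linearization.** Since $0\preceq H\preceq I$ and $A_2\succeq A^2$, we have for $i\ge1$
$$0\preceq A-A_i\preceq(i-1)(A-A_2)\preceq(i-1)(A-A^2).$$
By (6) applied to $t-t^2$, we have $\|A-A^2\|_F\le\|A-Q\|_F$. Hence $\|A_i-Q\|_F\le i\|A-Q\|_F$. Also $\|A_i-Q\|_{op}\le1$.

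So for complex $|u|\le\frac14$ we have $\|X(u)\|_{op}<\frac12$ and $\|X(u)\|_F\le C\|A-Q\|_F$. By (7) and analytic continuation, $\operatorname{tr}\log(I+X(u))=-\Delta\log(1-u)$ on this disc. The power series of the logarithm then gives
$$|\operatorname{tr}X(u)+\Delta\log(1-u)|\le\|X(u)\|_F^2\le C\|A-Q\|_F^2. \tag{8}$$
The constant does not depend on the number of channels.

**Step 3: moments.** Define positive measures on $[0,1]$ by
$$\int q\,d\nu_0=\operatorname{tr}[(I-Q)Z^*q(H)Z],\qquad\int q\,d\nu_1=\operatorname{tr}[QZ^*q(H)Z].$$
For $i\ge0$, the coefficient of $u^{i+1}$ in $\operatorname{tr}X(u)$ is
$$\operatorname{tr}(A_{i+1}-QA_i)=\int t^{i}\,t\,d\nu_0-\int t^i(1-t)\,d\nu_1 .$$
In $-\Delta\log(1-u)$ it is $\Delta\int_0^1t^idt$. Cauchy's estimate and (8) show that, for every polynomial $q$,
$$\Big|\int q\,t\,d\nu_0-\int q\,(1-t)\,d\nu_1-\Delta\int_0^1q\,dt\Big|\le C_q\|A-Q\|_F^2. \tag{9}$$

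The two weighted measures have total mass
$$\omega(\xi):=\int t\,d\nu_0+\int(1-t)\,d\nu_1=\int K_\tau(h)\|P(\xi+h)-P(\xi)\|_F^2\,dh\ \ge|\Delta| .$$
By Weierstrass approximation, (9) therefore holds for each continuous $q$ with right side $2\epsilon\omega+C_{q,\epsilon}\|A-Q\|_F^2$. Use $q=\psi^2/t$ when $\Delta\ge0$ and $q=\psi^2/(1-t)$ when $\Delta<0$. Since both measures are positive, we obtain
$$\operatorname{tr}Z^*\psi(H)^2Z\ge\Delta_+\int_0^1\frac{\psi^2}t+\Delta_-\int_0^1\frac{\psi^2}{1-t}-2\epsilon\omega-C_{\psi,\epsilon}\|A-Q\|_F^2. \tag{10}$$

**Step 4: integration in $\xi$.** Let $\Theta(\tau)=\sum_{x\ge0}e^{-2\tau x}\operatorname{tr}(\psi(H)^2)_{xx}$. The left side of (10) integrates to $(1-e^{-2\tau})\Theta(\tau)\le2\tau\Theta(\tau)$. For the error terms,
$$\int\omega=2\tau\mathcal E_\tau(P),\qquad\int\|A-Q\|_F^2=\sum_d(1-e^{-\tau|d|})^2\|P_d\|_F^2=2\tau\big(\mathcal E_\tau(P)-\mathcal E_{2\tau}(P)\big).$$
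Since $\int\Delta=0$, we have $\int\Delta_+=\int\Delta_-$. Since $E$ is a level set of the integer-valued function $r$,
$$\int\Delta_-\ge-\int_E\Delta=\frac12\iint K_\tau(\xi-\xi')\big(1_E(\xi)-1_E(\xi')\big)\big(r(\xi)-r(\xi')\big)\ge\tau\mathcal E_\tau(E).$$
As $\frac1t+\frac1{1-t}=\frac1{t(1-t)}$, this proves the claimed bound for $\Theta(\tau)$.

Finally, $\psi^2\le C_\psi\min\{t,1-t\}$, so the left side of (10) is at most $C_\psi\omega$. Hence $\Theta(\tau)\le C_\psi\mathcal E_\tau(P)$ for all $\tau\le1$. The terms with $x\ge m$ contribute at most $e^{-\tau m}\Theta(\tau/2)$, and $\mathcal E_{\tau/2}\le2\mathcal E_\tau$. ∎

### C.2 Proof of Theorem 3.3

Write $\mathcal F=\mathcal F(\phi)$ and $T=T(\phi)$.

**Part 1.** Put $\pi_a=\min\{|d_a|/n,1/M\}$. The weight of $\|\phi_d\|_F^2$ in $\mathcal E_\tau$ is at most $N\sum_a\pi_a$, while
$$\mu(d)\ge N\Big(1-\prod_a(1-\pi_a)\Big)\ge(1-1/M)\,N\sum_a\pi_a .$$
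Thus $(1-1/M)\mathcal E_\tau(\phi)\le B(\phi)$. Also $\mathcal E_\tau(\phi-P)\le DN\|\phi-P\|^2/M\le C\mathcal F/M$. The triangle inequality for $\sqrt{\mathcal E_\tau}$ gives $\mathcal E_\tau(P)\le B(\phi)+C\mathcal F/\sqrt M$ for $M\ge2$. Lemma B.2(c) finishes the proof.

**Part 2.** Choose $\psi\in C_c^\infty(0,1)$ with $\psi^2\le U$ and $\mathcal I(\psi^2)\ge\mathcal I(U)-\epsilon$. By Lemma B.2(c), it suffices to treat $\psi^2$ with an error $C\epsilon\mathcal F$.

*Choice of scale.* Let $M_0$ be a large integer, $M_*=2^{M_0}M_0$ and $n\ge M_*$. By telescoping and Lemma B.2(c), one of the scales $\tau=2^iM_0/n$ with $0\le i<M_0$ satisfies
$$\mathcal E_\tau(P)-\mathcal E_{2\tau}(P)\le C\mathcal F/M_0. \tag{11}$$
We prove the bound at this scale. It then holds at every scale $M/n\ge M_*/n$ by monotonicity. Put $m=\lceil n/\sqrt{M_0}\rceil$, so that $\tau m\ge\sqrt{M_0}$.

*Localization to a face.* Consider the face $x_1=0$ of $\Lambda$. Let $H$ be the compression of $\mathcal C(P)$ to the half-space $\{x_1\ge0\}$. On $\mathbb Z^D$ define
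$$\chi(x)=e^{-\tau|x_1|}\,\mathbb 1[|x_1|<m]\,\mathbb 1[m\le x_2<n-m].$$
Here and below, factors and terms involving the second coordinate are omitted when $D=1$.

Let $X$ be multiplication by $\chi$, as a map from the half-space to $\Lambda$. Within the half-space, $\chi$ is supported in $\Lambda$. So $TX-XH$ is a submatrix of $\mathcal C(\phi-P)\chi+[\mathcal C(P),\chi]$, and
$$\|TX-XH\|_F^2\le2\|\chi\|_2^2\|\phi-P\|^2+2\sum_d\|P_d\|_F^2\,\|\chi(\cdot+d)-\chi\|_2^2 .$$
We have $\|\chi\|_2^2\le Cn^{D-1}/\tau\le CN/M_0$ and
$$\|\chi(\cdot+d)-\chi\|_2^2\le C\Big[n^{D-1}\frac{(1-e^{-\tau|d_1|})^2}\tau+e^{-2\tau m}n^{D-1}\min\{|d_1|,\tfrac1\tau\}+\frac{\min\{|d_2|,n\}}\tau\Big].$$
The first term comes from shifting $e^{-\tau|x_1|}$. The second comes from its discarded tail, which has supremum and total variation $O(e^{-\tau m})$ and $\ell^1$ norm $O(e^{-\tau m}/\tau)$. The third comes from shifting the indicator in $x_2$.

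The first term is controlled by (11), and the other two are at most $\mu(d)/M_0$. With Lemma B.2(a) we conclude that $\|TX-XH\|_F^2\le C\mathcal F/M_0$. Since $\psi^2\le C_\psi V$, we also have $\|\psi(T)X\|_F^2\le C_\psi\mathcal F$. Now (6) gives
$$\|\psi(T)X\|_F^2\ge\|X\psi(H)\|_F^2-C_\psi\mathcal F/\sqrt{M_0}.$$

*Reduction to half-lines.* For $D=2$, the Fourier transform in $x_2$ decomposes $H$ into half-line operators with symbols $P(\cdot,\xi_2)$. So $\|X\psi(H)\|_F^2$ equals $n-2m$ times the integral over $\xi_2$ of the left side of Lemma C.1. For $D=1$ it equals that left side. In both cases, Lemma C.1, (11) and Lemma B.2(c) yield, for every $j$,
$$\|\psi(T)X\|_F^2\ge\tfrac12\mathcal I(\psi^2)\,\mathcal E_{\tau,1}(E_j)-\big(C\epsilon+C_{\psi,\epsilon}/\sqrt{M_0}\big)\mathcal F .$$

By symmetry, the corresponding bound holds for each of the $2D$ faces. Their cutoffs are at most $1$ and have disjoint supports in $\Lambda$, so the left sides sum to at most $\operatorname{tr}\psi(T)^2$. Summing and taking $M_0$ large completes the proof. ∎

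## Appendix D. Isoperimetry on the Frequency Torus

Sets are considered up to null sets. Let $\operatorname{per}(E)=\frac12\sum_a|\partial_a1_E|(\mathbb T^D)$ be half the $\ell_1$ perimeter. For $D=1$ this is the number of arcs of $E$, with the empty set and the full circle counting as zero. For $D=2$ it is the integral of this number over all rows and columns.

The logarithmic relation between $H^{1/2}$ energies and perimeters is classical (Alberti et al., 1994; see also Gioev & Klich, 2006). We need the following non-asymptotic form.

**Lemma D.1.** *Let $0<\tau\le h_0<h_1$ and $0<\eta<\frac12$. For a measurable set $E$, put $\mathcal P=\mathcal E_\tau(E)/n^{D-1}$. There is a set $E'$ with*
$$|E\triangle E'|\le\frac{22h_1\mathcal P}\eta,\qquad\mathcal P\ge\frac{1-2\eta}{1+\tau^2/h_0^2}\cdot\frac{\log(h_1/h_0)}{\pi^2}\operatorname{per}(E').$$

*Proof.* Let $\gamma(h)=\frac12\sum_a\|1_E(\cdot+he_a)-1_E\|_1$. The kernel $K_\tau$ is the periodization of $2\tau/(\tau^2+4\pi^2h^2)$, so
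$$\mathcal P=\int_0^\infty\frac{4\gamma(h)}{\tau^2+4\pi^2h^2}\,dh .$$
Hence some $h_*\in[h_0,h_1]$ satisfies
$$\frac{\gamma(h_*)}{h_*}\log\frac{h_1}{h_0}\le\pi^2(1+\tau^2/h_0^2)\,\mathcal P .$$
The same formula gives $\int_0^{h_*}\gamma\le11h_*^2\mathcal P$.

Let $u(\xi)$ be the average of $1_E$ over $\xi+[0,h_*]^D$. Then $\|u-1_E\|_1\le22h_*\mathcal P$ and $\frac12\sum_a\|\partial_au\|_1\le\gamma(h_*)/h_*$. By the coarea formula, some $s\in(\eta,1-\eta)$ satisfies $(1-2\eta)\operatorname{per}(\{u>s\})\le\gamma(h_*)/h_*$. Take $E'=\{u>s\}$, and note that $|u-1_E|\ge\eta$ on $E\triangle E'$. ∎

For $t>0$, let $p_*(t)=1$ if $D=1$ and $p_*(t)=\min\{2\sqrt t,1\}$ if $D=2$. Put $p_*(0)=0$. Part (a) below is the continuous form of an inequality of Bollobás & Leader (1991). We include a proof because we also need stability.

**Lemma D.2.**

- (a) *Every set satisfies $\operatorname{per}(A)\ge p_*(\min\{|A|,1-|A|\})$.*
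- (b) *Along a sequence with $0<v\le\frac12$, suppose that $|A|\le\frac12$, $|A|=(1+o(1))v$ and $\operatorname{per}(A)\le(1+o(1))p_*(v)$. Then $A$ is within measure $o(v)$ of a translate of a band. For $D=2$, this band is a square only if $v\le\frac14+o(1)$, and a strip only if $v\ge\frac14-o(1)$.*

*Proof.* For $D=1$ both parts hold because $\operatorname{per}$ counts arcs. Let $D=2$. Call a row or column *mixed* if it is neither empty nor full. Let $X_*$ and $Y_*$ index the mixed columns and rows, so that $\operatorname{per}(A)\ge|X_*|+|Y_*|$.

Suppose $|X_*|<1$ and $|Y_*|<1$. On $X_*^c\times Y_*^c$ the function $1_A$ depends only on $\xi_1$ and only on $\xi_2$, so it is constant. The unmixed lines are therefore all empty or all full, and $A$ or $A^c$ lies in $X_*\times Y_*$. Part (a) follows by AM–GM in this case, and is immediate otherwise.

For (b), we first find a product $X\times Y$ within measure $o(v)$ of $A$.

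- Suppose $|Y_*|=1$ (the case $|X_*|=1$ is symmetric). Then $v\ge\frac14-o(1)$ and $|X_*|=o(1)$. Let $X$ index the full columns, and let $Y=\mathbb T$.
- Otherwise $A$ or $A^c$ lies in $X_*\times Y_*$, whose measure is at most $(1+o(1))\min\{v,\frac14\}$. It must be $A$. Hence $v\le\frac14+o(1)$, and both $|X_*|$ and $|Y_*|$ are $(1+o(1))\sqrt v$. Take $X=X_*$ and $Y=Y_*$.

In both cases $\operatorname{per}(A)-|X_*|-|Y_*|=o(|Y|)$. So at least half of the rows in $Y$ meet $A$ in a single arc. By averaging, one of these arcs differs from $X$ by measure $o(v)/|Y|$. We may replace $X$ by this arc. In the second case, treat $Y$ in the same way. Adjusting the lengths to obtain a strip or square of measure exactly $v$ changes the set by $o(v)$. ∎

## Appendix E. The Boundary Correction and the Band Structure

### E.1 Proof of Theorem 3.2, part 1

Lemma B.1 and (3) give $\mathcal F_k^*\ge0$. If $N$ divides $k$, the identity filter on $k/N$ channels gives equality.

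Conversely, let $\phi\succeq0$. Integrating (5) and using $\mu(d)\ge1$ for $d\ne0$ gives
$$\sum_j|E_j|(1-|E_j|)\le\sum_{d\ne0}\|P_d\|_F^2\le B(P).$$
So $\int r=\sum_j|E_j|$ is within $2B(P)$ of an integer. Lemmas B.1 and B.2 then give $v\le C\mathcal F_k^*$. The claim follows from (2). ∎

### E.2 Proof of Theorem 3.2, part 2

Fix any sequence of pairs $(n,k)$ with $\bar k\to\infty$. Note that
$$S=\tfrac1Dn^{D-1}p_*(v)\log\bar k=o(\bar k).$$
By (2), it suffices to show that $\mathcal F_k^*=(\kappa+o(1))S$.

**Lower bound.** By Lemma B.1, we need only consider symbols $\phi\succeq0$ with $\mathcal F_k(\phi)=O(S)$. Apply Lemma D.1 to each $E_j$ with
$$\tau=\frac{\sqrt{\log\bar k}}n,\qquad h_0=\frac{\log\bar k}n,\qquad h_1=\frac{v^{1/D}}{\log^3\bar k},\qquad\eta=\frac1{\log\bar k}.$$
Here $\log(h_1/h_0)=(\frac1D+o(1))\log\bar k$. Put $p_j=\operatorname{per}(E_j')/p_*(v)$. By Lemma B.2(c) and $p_*(v)\le2v^{1-1/D}$, we get
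$$\sum_j|E_j\triangle E_j'|=o(v),\qquad\mathcal E_\tau(E_j)\ge(1-o(1))\frac S{\pi^2}\,p_j\quad\text{uniformly in }j. \tag{12}$$

Lemma B.2(b) gives $\sum_j|E_j'|=k/N+o(v)$. So the numbers $v_j=\min\{|E_j'|,1-|E_j'|\}$ sum to at least $(1-o(1))v$. The function $p_*^2$ is non-decreasing and subadditive, and Lemma D.2(a) yields $\sum_jp_j^2\ge1-o(1)$.

Let $p$ be the largest $p_j$ and $p'$ the sum of the others. Since $\sum_jp_j^2\le p(p+p')\le(p+p'/2)^2$,
$$p+p'/2\ge1-o(1). \tag{13}$$
Now add the two parts of Theorem 3.3, with $U=V$ and $M=\sqrt{\log\bar k}\to\infty$. By (3) and (12),
$$\frac{\pi^2\mathcal F_k(\phi)}S\ge p+p'+\beta p-o(1)=(1+\beta)\Big(p+\frac{p'}2\Big)+\frac{1-\beta}2\,p'-o(1). \tag{14}$$
Because $\beta<1$, (13) gives $\mathcal F_k(\phi)\ge(\kappa-o(1))S$.

**Upper bound.** Appending an identity channel shows that $\mathcal F_{k+N}^*\le\mathcal F_k^*$, so assume $k<N$. For $t\in[0,1]$, let $\Gamma_t$ be the set of measure $t$ centered at $0$ of the following shape: an arc if $D=1$, a square if $D=2$ and $v\le\frac14$, and a strip otherwise.

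Let $\phi$ be the scalar symbol $1_{\Gamma_t}$ if $k\le N/2$, and $1-1_{\Gamma_t}$ otherwise. Put $T=T(\phi)$. As $t$ varies, $T$ moves continuously between $0$ and $I$, so we can choose $t$ with $\lambda_k(T)=e^{-1/2}$. Then $\mathcal F_k(\phi)=\mathcal F(\phi)$.

Fix $C_0$ with $V(\lambda)\le C_0\lambda(1-\lambda)$ on $[0,1]$. Since $B(\phi)=\operatorname{tr}(T-T^2)$, we have $\mathcal F(\phi)\le(1+C_0)B(\phi)$.

To bound $B(\phi)$, note that the Fourier coefficients of an arc of length $l$ satisfy
$$\sum_{m\ne0}\min\{|m|,n\}\frac{\sin^2(\pi ml)}{\pi^2m^2}\le\frac{\log(1+nl)}{\pi^2}+C=:\Phi(l).$$
Indeed, by symmetry we may assume $l\le\frac12$. The ranges $|m|\le1/l$ and $|m|>n$ contribute $O(1)$. In between, write $2\sin^2(\pi ml)=1-\cos(2\pi ml)$ and sum the cosine part by parts.

Since $\mu(d)\le n^{D-1}\sum_a\min\{|d_a|,n\}$, the loss $B(\phi)$ is at most $\Phi(t)$ for an arc, $2n\sqrt t\,\Phi(\sqrt t)$ for a square, and $n\Phi(t)$ for a strip. Lemma B.2(b) gives $|Nt-\bar k|\le CB(\phi)$, which forces $Nt=(1+o(1))\bar k$ in each case. Hence
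$$B(\phi)\le(1+o(1))S/\pi^2 .$$

In particular $\mathcal F_k(\phi)=O(S)$, so (12) and (13) apply. There is only one level set, and they give $\mathcal E_\tau(E_1)\ge(1-o(1))S/\pi^2$. Apply Theorem 3.3 to $U(\lambda)=C_0\lambda(1-\lambda)-V(\lambda)$, extended by zero beyond $1$:
$$C_0B(\phi)-\operatorname{tr}V(T)\ge(C_0-\beta-o(1))\,S/\pi^2 .$$
Therefore $\operatorname{tr}V(T)\le(\beta+o(1))S/\pi^2$, and $\mathcal F_k(\phi)\le(\kappa+o(1))S$.

The coefficients $\phi_d$ are real because $\Gamma_t$ is symmetric. Deleting those with $|d|_\infty\ge n$ gives a filter with the same matrix and no larger norm. ∎

### E.3 Proof of Theorem 4.2

**One layer.** Consider a sequence of filters with $\bar k\to\infty$ and $\mathcal F_k(\hat w)\le(\kappa+o(1))S$. Take $\phi$ from Lemma B.1. Then (13) and (14) force $p'=o(1)$ and $p=1+o(1)$.

Let $j_0$ attain $p$. By Lemma D.2(a), the other levels satisfy $\sum_{j\ne j_0}v_j=o(v)$. Let $A$ be whichever of $E_{j_0}'$ and its complement has measure at most $\frac12$. By (12), there are an integer $q$ and a sign with
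$$\|r-(q\pm1_A)\|_1=o(v).$$
Lemma B.2(b) gives $|A|=(1+o(1))v$. By Lemma D.2(b), we may replace $A$ by a translate $\Gamma$ of a band of the asserted shape.

Since the filter is real, $r(-\xi)=r(\xi)$. Thus $|\Gamma\triangle(-\Gamma)|=o(v)$. Each proper arc factor of $\Gamma$, with center $c$ and length $l\le2^{-1/2}$, must then satisfy $\operatorname{dist}(2c,\mathbb Z)=o(l)$. We can therefore move the center to $\{0,\frac12\}^D$ at a cost of $o(v)$.

Next, $q\pm v$ and $k/N$ both lie at distance $v$ from $\mathbb Z$, and they differ by $o(v)$. They are equal unless $v=\frac12-o(1)$. In that case $\Gamma^c$ is within $o(1)$ of a band, and we use that band with the opposite sign and the adjacent integer. Either way, $r_*=q\pm1_\Gamma$ is admissible in Definition 4.1. Lemma B.2(a) gives
$$\int\sum_j\big(s_j(\hat w)-\mathbb 1[j\le r_*]\big)^2\le2\|\phi-P\|^2+2\|r-r_*\|_1=o(v).$$

The sequence was arbitrary. So for each $\epsilon$ there is $\delta_0>0$ such that, for large $\bar k$, every filter with $\mathcal F_k(\hat w)\le(\kappa+\delta_0)S$ is $\epsilon$-close to a band of the asserted shape.

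**All layers.** Put $\delta=\epsilon\delta_0/3$. For large $\bar k$, inequality (1), the hypothesis and Theorem 3.2 give
$$\sum_{\ell=1}^L\mathcal F_k(\hat w_\ell)\le\|\theta\|^2-kL-2\log|Jf_\theta(x)|_k\le L(\kappa+2\delta)S .$$
By Section E.2, every term is at least $(\kappa-\delta)S$. Hence at most $3\delta L/\delta_0=\epsilon L$ terms exceed $(\kappa+\delta_0)S$. ∎
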